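\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\textbf{The State Complexity of Dijkstra's Unidirectional Token Ring:\\ Four States with Known Parity, Five Without}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many states per process are needed for self-stabilizing token circulation in a unidirectional ring. We work in Dijkstra's model: a process reads its predecessor and updates itself atomically, a token is an enabled process, scheduling is adversarial, and there is no randomness. The number of states in Dijkstra's solution grows with the ring size $K$. Gouda and Haddix reduced it to eight. Klinkhamer and Ebnenasir synthesized a five-state protocol and conjectured that five is the minimum.

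We show that \emph{four} states suffice if one process knows the parity of $K$. In our two-bit protocol all other processes run the same fixed program. For every $K\ge2$ it stabilizes in fewer than $6K^2$ moves, even under the distributed daemon. For $K\ge5$, three states are not enough, even if every process has its own program, chosen for the given $K$.

We then prove that knowledge of the parity is necessary. Consider a fixed protocol with identical four-state processes and a fixed block of distinguished processes with arbitrary finite domains. All sufficiently large ring sizes on which it is correct have the same parity. Together with a correctness proof of a five-state protocol for all $K$, this establishes the five-state conjecture for protocols that must work on every large ring. No proof relies on computation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The first problem of self-stabilization~\cite{dijkstra} asks a ring of finite-state processes, started in an arbitrary configuration, to settle into a regime where exactly one process is enabled and this privilege travels around the ring. Dijkstra solved it with three states per process when a process can read both neighbors. When it can read only its predecessor, his solution needs about as many states as there are processes. This paper determines the true cost of the unidirectional case.

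\paragraph{Background.} Dijkstra's unidirectional protocol works with $K-1$ states on $K\ge3$ processes~\cite{hoepman}. Gouda and Haddix~\cite{gouda-haddix} showed that three bits per process are enough for all $K$. Klinkhamer and Ebnenasir~\cite{ke-shadow} found a five-state protocol by automated synthesis, checked it on rings of bounded size, and conjectured that it uses the fewest states possible.

The difficulty lies in excluding livelocks, that is, executions in which several tokens survive forever. Livelock-freedom on parameterized rings is undecidable in general~\cite{ke-livelock}. Farahat~\cite{farahat} gives a practical test based on the doubly periodic space-time diagrams of livelocks, extends it to rings with a distinguished process, and asks for a circulation law that tells which ring sizes support a livelock. His test reports a livelock in Dijkstra's ring, because the intended behavior of a token ring is itself an infinite execution. To tell the intended circulation from the unwanted ones, the analysis must also count tokens.

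\paragraph{Our observation.} The diagram of the \emph{intended} circulation already produces unwanted ones. If it repeats after $N$ rounds, it can be cut along one link and reattached with a shift of $N$. The result is a livelock with $N+1$ tokens, provided that the ring has room for them. A correct protocol must therefore contain a timer that runs for at least $K-1$ rounds.

Three-state processes cannot hold such a timer. Four-state processes can hold one as the boundary between an unmarked and a marked part of the ring, if they can advance the boundary by a single position per round. A checkerboard pattern in space-time lets them do so, and closing the checkerboard around the ring requires the parity of $K$.

\paragraph{Our contribution.}
\begin{enumerate}[nosep]
\item \emph{A two-bit token ring.} We give a deterministic four-state protocol with one distinguished process, whose program depends only on $K \bmod 2$. The other processes share a program that does not depend on $K$. The protocol stabilizes in fewer than $6K^2$ moves under the distributed daemon (Theorem~\ref{thm:twobit}).
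\item \emph{The exact state complexity.} When programs may depend on $K$ and on the position, the minimum number of states is four for every $K\ge5$, under either daemon (Theorem~\ref{thm:exact}). When domain sizes may also be unequal and unbounded, the minimum total memory is $K\log_2 3+\Theta(\log K)$ bits (Corollary~\ref{cor:total}).
\item \emph{A parity law.} A fixed protocol with identical four-state processes outside a fixed distinguished block cannot be correct on two large rings of opposite parity (Theorem~\ref{thm:parity}). For protocols of this form that work on all large rings, the minimum is exactly five (Corollary~\ref{cor:five}).
\end{enumerate}

\smallskip
The conjecture of~\cite{ke-shadow} thus holds for a single protocol that serves all ring sizes, and fails once one process is told one bit about the size.

\section{Definitions}
\label{sec:defs}

\subsection{Unidirectional Rings}

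A \emph{ring} of size $K\ge2$ has processes $P_0,\dots,P_{K-1}$, with indices taken modulo $K$. Process $P_i$ holds a value in a finite domain $Q_i$ of size $m_i$, its \emph{number of states}. A \emph{configuration} assigns a value to every process.

\begin{definition}[Program]
The \emph{program} of $P_i$ is a set $T_i\subseteq Q_{i-1}\times Q_i\times Q_i$. If $(p,o,w)\in T_i$, the predecessor $P_{i-1}$ holds $p$, and $P_i$ holds $o$, then $P_i$ is \emph{enabled} and may \emph{move} by writing $w$. We say that this move \emph{reads} $p$. A program is \emph{deterministic} if $(p,o)$ determines $w$. It is \emph{self-disabling} if $(p,o,w)\in T_i$ implies that no triple of $T_i$ begins with $(p,w)$.
\end{definition}

At each step, the \emph{central daemon} lets one enabled process move. The \emph{distributed daemon} lets any nonempty set of enabled processes move, all reading the values held before the step. The daemon also resolves nondeterminism, and it need not be fair. Executions may start in any configuration. A \emph{deadlock} is a configuration with no enabled process.

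\begin{definition}[Token ring]
\label{def:token}
A ring is a \emph{token ring} under a given daemon if it has no deadlock and, in every infinite execution,
\begin{enumerate}[nosep]
\item from some point on, exactly one process is enabled in each configuration, and
\item every process moves infinitely often.
\end{enumerate}
\end{definition}

A token ring under the distributed daemon is also one under the central daemon. We prove our protocols correct under the former and our lower bounds under the latter. A \emph{livelock} in this paper is an infinite execution that violates condition~1.

\subsection{Parameterized Protocols}

We use the terminology of~\cite{farahat}, with the distinguished processes in consecutive positions.

\begin{definition}[$(l,1)$-asymmetric protocol]
\label{def:param}
An \emph{$(l,1)$-asymmetric protocol} fixes domains and programs for $l\ge1$ \emph{distinguished} processes $P_0,\dots,P_{l-1}$, and one domain $Q$ and program $T_o\subseteq Q^3$ for all \emph{ordinary} processes $P_l,\dots,P_{K-1}$. We require $Q_{l-1}=Q$. The protocol defines a ring for each $K>l$.
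\end{definition}

The requirement $Q_{l-1}=Q$ loses nothing, since one more process can be counted as distinguished. The other distinguished domains are arbitrary finite sets. When $l=1$ we call $P_0$ the \emph{leader}.

\section{Stamped Executions}
\label{sec:stamps}

Fix an execution, under the distributed daemon, of a ring with self-disabling programs. For the analysis only, we attach an integer \emph{stamp} $s_i$ to each process. Initially $s_i=-i$. The $j$-th move of $P_0$ sets $s_0=j$. A move of $P_i$ with $i\ge1$ sets $s_i$ to the stamp that $P_{i-1}$ had before the step. Let $\sigma(j)$ be the stamp of $P_{K-1}$ just before the $j$-th move of $P_0$.

\begin{lemma}[Stamps]
\label{lem:stamps}
\leavevmode
\begin{enumerate}[nosep,label=(\alph*)]
\item At all times $s_0\ge s_1\ge\dots\ge s_{K-1}$. If $i\ge1$ and $s_i=s_{i-1}$, then $P_i$ is disabled. Every move strictly increases the stamp of the process that moves.
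\item The function $\sigma$ is strictly increasing, and $j-K\le\sigma(j)\le j-1$.
\item While $s_0\le r$, at most $Kr+K(K-1)/2$ moves have been made. In particular, $P_0$ moves infinitely often in every infinite execution.
\item Suppose that the ring has no deadlock and $\sigma(r+1)=r$. From the configuration preceding move $r+1$ of $P_0$ onward, exactly one process is enabled, and each step passes the token to the next process.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use induction on the steps. A process $P_i$ with $i\ge1$ moves only when $s_i<s_{i-1}$, so its stamp increases and the order is kept. Suppose that $s_i=s_{i-1}$ after a step. Then $P_{i-1}$ did not move in that step. Either the equality held before the step and neither value changed, or $P_i$ has just moved under the current value of $P_{i-1}$. In both cases $P_i$ is disabled.

(b) By self-disabling, consecutive moves of $P_0$ read different values, and hence different stamps. Since $\sigma(1)\ge1-K$, we get $\sigma(j)\ge j-K$. The upper bound follows from (a).

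(c) Process $P_i$ has made at most $s_i+i\le r+i$ moves.

(d) In that configuration all stamps equal $r$, so only $P_0$ is enabled. When the only enabled process moves, it disables itself, and the only other process whose status can change is its successor. There is no deadlock, so the successor becomes enabled.
\end{proof}

By (a), a process holds at most one value with a given stamp. We write $x(i,j)$ for the value of $P_i$ with stamp $j$, if there is one. The values with stamp $j\ge0$ form \emph{row $j$}. For $i\ge1$ and $j\ge0$, the value $x(i,j)$ is written by a move that reads $x(i-1,j)$. A row may stop partway around the ring. It is \emph{complete} if $x(K-1,j)$ exists, in which case all its entries exist. Every row $\sigma(j)\ge0$ is complete.

\section{The Two-Bit Protocol}
\label{sec:twobit}

\subsection{Construction}

Each process holds a \emph{phase} $e_i\in\{0,1\}$ and a \emph{mark} $t_i\in\{0,1\}$. There is one rule for the leader and one for the ordinary processes $P_1,\dots,P_{K-1}$:
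\[
\boxed{
\begin{aligned}
P_0:&\quad e_0+e_{K-1}\equiv K-1 \ (\mathrm{mod}\ 2)\ \text{ and }\ t_0\le t_{K-1}\\
&\qquad\longrightarrow\quad e_0:=1-e_0,\qquad\ \ t_0:=1-t_{K-1};\\[4pt]
P_i:&\quad e_i=e_{i-1}\ \text{ or }\ t_i<t_{i-1}\\
&\qquad\longrightarrow\quad e_i:=1-e_{i-1},\qquad t_i:=t_{i-1}\vee(e_{i-1}\wedge t_i).
\end{aligned}}
\]
Both programs are deterministic and self-disabling. If all ordinary processes are disabled, then along $P_0,\dots,P_{K-1}$ the phases alternate and the marks are nondecreasing, so the leader is enabled. Hence there is no deadlock.

Informally, a mark issued by the leader floods the ring. Later rounds erase the marks from the left, one process per round. When the leader sees that the last mark is gone, it issues a new one and discards arriving tokens until a mark comes back. Appendix~\ref{sec:examples} shows sample runs.

Fix an infinite execution and write $x(i,j)=(e(i,j),t(i,j))$. For all existing entries with $j\ge0$, the rules give
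\begin{equation}
\label{eq:checker}
e(i,j)\equiv e(0,0)+i+j \pmod 2,
\qquad\text{and}\qquad t(i,j)\ge t(i-1,j)\ \text{ if } i\ge1.
\end{equation}
Call $j\ge0$ a \emph{reset} if $t(0,j)=1$. Call a complete row $z\ge0$ \emph{blank} if $t(K-1,z)=0$. By~\eqref{eq:checker}, all marks of a blank row are $0$.

\subsection{The Timer}

The next two lemmas show that the marks always run out, but never too early. Both allow rows to be lost on the way.

\begin{lemma}[Expiry]
\label{lem:expiry}
Any $2K$ consecutive nonnegative integers include a reset.
\end{lemma}

\begin{proof}
Suppose that $J=[h,h+2K-1]$ contains no reset, where $h\ge0$. Put $y_k=\sigma(h+K+k)$ for $0\le k<K$. By Lemma~\ref{lem:stamps}(b), $y_0<\dots<y_{K-1}$ are complete rows in $J$. We show by induction on $i$ that $t(i,j)=0$ for all existing entries with $j\in J$ and $j\ge y_i$.

For $i=0$ this is the assumption. Let $i\ge1$, and consider the moves of $P_i$ that produce a stamp $j\in J$ with $j\ge y_{i-1}$. Each of them reads mark $0$. It therefore cannot raise $t_i$, and it is enabled through $e_i=e_{i-1}$, so it flips $e_i$. Consecutive moves of this kind thus read opposite phases. At least two of them have stamps in $[y_{i-1},y_i]$, so one of these reads phase $0$ and sets $t_i=0$. This proves the claim.

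Move $h+2K-1$ of the leader reads $t(K-1,y_{K-1})=0$. So $h+2K-1$ is a reset, a contradiction.
\end{proof}

\begin{lemma}[Delay]
\label{lem:delay}
Let $0\le z<y<z'$ be complete rows, with $z$ and $z'$ blank and $y$ not blank. Then $z'\ge z+K$.
\end{lemma}

\begin{proof}
Let $b_i$ be the least stamp above $z$ at which $P_i$ has mark $1$. Let $c_i$ be the least stamp above $b_i$ at which it has mark $0$. Both exist for $i=K-1$, and $c_{K-1}\le z'$.

Suppose that both exist for some $i\ge1$. Since $t(i,z)=0$, the move that produces stamp $b_i$ raises $t_i$, and so $t(i-1,b_i)=1$. The move that produces stamp $c_i$ lowers $t_i$, and so
\[
t(i-1,c_i)=0\qquad\text{and}\qquad e(i-1,c_i)=0 .
\]
The two statements about marks show that $b_{i-1}$ and $c_{i-1}$ exist, with $c_{i-1}\le c_i$. Hence $c_0\le c_1\le\dots\le c_{K-1}$.

By~\eqref{eq:checker}, the statement about the phase shows that $c_i+i$ has the same parity for all $i\ge1$. Therefore $c_1<c_2<\dots<c_{K-1}$. Since $c_1\ge c_0>b_0>z$, we obtain $z'\ge c_1+K-2\ge z+K$.
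\end{proof}

\subsection{Correctness}

\begin{theorem}[Two bits suffice]
\label{thm:twobit}
For every $K\ge2$, the two-bit protocol is a token ring under the distributed daemon. From any configuration, it reaches a configuration with exactly one token in fewer than $6K^2$ moves. From then on, each move passes the token to the next process.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:expiry}, there is a reset $r\in[K,3K-1]$, and the next reset $r'$ satisfies $r'\le5K-1$. Put $z=\sigma(r)\ge0$ and $z'=\sigma(r')$. The leader writes mark $1$ only when it reads mark $0$, so $z$ and $z'$ are blank.

\textbf{Row $z'$ comes after row $r$.} The leader makes move $r+1$ while holding mark $1$. By its guard, this move reads mark $1$, and hence writes mark $0$. So $r+1<r'$, and $\sigma(r+1)$ is a non-blank row strictly between $z$ and $z'$. Lemmas~\ref{lem:delay} and~\ref{lem:stamps}(b) give $z'\ge z+K\ge r$. A blank row is not a reset, so $r<z'<r'$.

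\textbf{The reset $r'$ flushes the ring.} Row $z'$ is blank, and $[z',r'-1]$ contains no reset. An ordinary process with mark $0$ that reads mark $0$ keeps mark $0$. By induction on the stamp and the position, every value with a stamp in $[z',r'-1]$ has mark $0$. Move $r'+1$ of the leader must read mark $1$, and it reads a stamp in $(z',r']$. Hence $\sigma(r'+1)=r'$.

Lemma~\ref{lem:stamps}(d) now applies. By Lemma~\ref{lem:stamps}(c), at most $K(5K-1)+K(K-1)/2<6K^2$ moves have been made.
\end{proof}

\begin{remark}[A single legitimate cycle]
Dijkstra also asks that the legitimate configurations be reachable from one another. After stabilization, consider a move in which $P_{K-1}$ clears its mark. Such moves exist, because resets recur. After this move all marks are $0$, the phases alternate, and $e_{K-1}=1$. Every infinite execution thus reaches the same one-token configuration, and so ends in the same cycle. This cycle can serve as the set of legitimate configurations.
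\end{remark}

\begin{remark}[Where the parity is stored]
If $P_i$ stores $e_i+i \bmod 2$ in place of $e_i$, the leader's program no longer depends on $K$, and each ordinary program depends only on $i\bmod2$. So four states also suffice, with no knowledge of $K$, when two types of ordinary process alternate along the ring.
\end{remark}

\section{Necessary Conditions for Token Circulation}
\label{sec:lower}

In this section the daemon is central, and all programs may be different.

\subsection{Normal Form}

The following reduction is a form of the usual elimination of self-enabling moves; see~\cite{ke-livelock,farahat}.

\begin{lemma}[Normal form]
\label{lem:normal}
In a token ring under the central daemon, each program can be replaced by a deterministic self-disabling program on the same domain so that the result is again a token ring. The replacement depends only on the program replaced.
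\end{lemma}

\begin{proof}
By condition~2 of Definition~\ref{def:token}, no process can move forever under a fixed value of its predecessor. For each enabled pair $(p,o)$, fix a maximal sequence of moves from $o$ under $p$, and let $f(p,o)$ be its last value. The triples $(p,o,f(p,o))$ form a deterministic self-disabling program with the same enabled pairs. Every execution of the new ring expands into an execution of the old one that passes through the same configurations. Hence the new ring satisfies Definition~\ref{def:token}.
\end{proof}

Consider a token ring in normal form. In any infinite execution, the single token eventually passes from each process to its successor, as in Lemma~\ref{lem:stamps}(d). By determinism, the successive configurations in which $P_0$ holds the token eventually run through a cycle of $N$ distinct configurations. Fix such a cycle. From now on, in the lower bounds, its configurations are called the \emph{rows} and written $(x(0,j),\dots,x(K-1,j))$, extended periodically to all $j\in\mathbb Z$. They satisfy
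\begin{equation}
\label{eq:diagram}
\begin{aligned}
\bigl(x(K-1,j-1),\,x(0,j-1),\,x(0,j)\bigr)&\in T_0,\\
\bigl(x(i-1,j),\,x(i,j-1),\,x(i,j)\bigr)&\in T_i\qquad(1\le i<K).
\end{aligned}
\end{equation}

\subsection{Short Period $\Rightarrow$ Livelock}

\begin{lemma}[Circulation]
\label{lem:circulation}
In a token ring in normal form, no sequence $j\mapsto x(i,j)$ has a period $d$ with $1\le d\le K-2$. In particular, $N\ge K-1$.
\end{lemma}

\begin{proof}
Suppose that such a period exists. After renumbering the processes cyclically, we may take $i=K-1$. Consider integer vectors $(j_0,\dots,j_{K-1})$ whose \emph{gaps}
\[
g_0=j_{K-1}+d+1-j_0,\qquad g_i=j_{i-1}-j_i\quad(1\le i<K)
\]
all lie in $\{0,1\}$. The gaps sum to $d+1$, and $2\le d+1\le K-1$, so such vectors exist. To each vector associate the configuration in which $P_i$ holds $x(i,j_i)$.

If $g_i=1$, then by~\eqref{eq:diagram} $P_i$ is enabled and its move increases $j_i$ by one. For $i=0$ this uses $x(K-1,j_0-d)=x(K-1,j_0)$. The gaps are neither all $0$ nor all $1$, so some $i$ has $(g_i,g_{i+1})=(1,0)$. Moving $P_i$ changes this pair to $(0,1)$ and leaves the other gaps unchanged. This can be repeated forever, with at least $d+1\ge2$ processes enabled throughout. The result is a livelock.
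\end{proof}

\begin{theorem}[Memory inequality]
\label{thm:memory}
Every token ring of size $K$ under the central daemon satisfies
\[
m_0\prod_{i=1}^{K-1}\left\lfloor \frac{m_i}{2}\right\rfloor\;\ge\;K-1 .
\]
\end{theorem}

\begin{proof}
Pass to normal form, and fix $i\ge1$ and a value $p$ of $P_{i-1}$. The values that $P_i$ can write under $p$ are disabled under $p$, and they are the images of the enabled values under a function. So there are at most $\lfloor m_i/2\rfloor$ of them. By~\eqref{eq:diagram}, there are at most that many choices for $x(i,j)$ once $x(i-1,j)$ is known. The left side therefore bounds $N$, and Lemma~\ref{lem:circulation} applies.
\end{proof}

\subsection{The Exact State Complexity}

Let $s(K)$ be the least $m$ for which some token ring of size $K$, under the central daemon, has $m_i\le m$ for all $i$.

\begin{theorem}[State complexity]
\label{thm:exact}
We have $s(2)=s(3)=2$, $s(4)=3$, and $s(K)=4$ for all $K\ge5$. For $K\ge5$ the minimum is also four under the distributed daemon.
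\end{theorem}

\begin{proof}
Theorem~\ref{thm:memory} excludes $m=1$, and for $m\in\{2,3\}$ it gives $K\le m+1$. This proves all the lower bounds. For $K\ge5$ the upper bound is Theorem~\ref{thm:twobit}. For $K\le4$ we use Dijkstra's $m$-state protocol, which is a token ring under the central daemon when $m\ge K$~\cite{dijkstra} and when $m=K-1\ge2$~\cite{hoepman}.
\end{proof}

\begin{corollary}[Total memory]
\label{cor:total}
Let $K\ge4$ and $\alpha=\log_2(4/3)$. Under either daemon, the least possible number $\prod_i m_i$ of configurations of a token ring of size $K$ lies between $3^K((K-1)/3)^\alpha$ and $3^{K-1}K$.
\end{corollary}

\begin{proof}
\textbf{Lower bound.} In normal form every move changes a value. A two-state process would have period $2\le K-2$, so Lemma~\ref{lem:circulation} gives $m_i\ge3$ for all $i$. For $m\ge4$ we have $m/3=2^\alpha(m/4)\ge(m/2)^\alpha$. Hence $m/3\ge\lfloor m/2\rfloor^\alpha$ for all $m\ge3$. Also $m_0/3\ge(m_0/3)^\alpha$. Multiplying these inequalities and applying Theorem~\ref{thm:memory} gives the bound.

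\textbf{Upper bound.} We use a three-letter label sequence, in the manner of Afek and Brown~\cite{afek-brown}. Color $\mathbb Z_K$ by $\gamma(0)=2$ and $\gamma(c)=c\bmod2$ for $1\le c<K$. Process $P_0$ holds $c\in\mathbb Z_K$, has color $\gamma(c)$, and increments $c$ when $P_{K-1}$ has the same color. Every other process holds a color and copies its predecessor's color when the two differ. This ring is self-disabling and has no deadlock. By Lemma~\ref{lem:stamps}(b), $j-1-\sigma(j)$ is nonincreasing, so it eventually equals a constant $d\in[0,K-1]$. The guard of $P_0$ then gives $\gamma(c-d)=\gamma(c)$ for all $c$. Hence $d=0$, and Lemma~\ref{lem:stamps}(d) applies.
\end{proof}

\section{Protocols for All Ring Sizes}
\label{sec:oblivious}

The two-bit protocol consists of two $(1,1)$-asymmetric protocols, one for odd and one for even sizes. We now show that no finite amount of memory in the distinguished processes can merge them into one.

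\subsection{Four States Serve Only One Parity}

\begin{theorem}[Parity law]
\label{thm:parity}
For every $(l,1)$-asymmetric protocol with $|Q|\le4$ there is a $K_0$ with the following property. All sizes $K\ge K_0$ at which the protocol is a token ring under the central daemon have the same parity.
\end{theorem}

\begin{proof}
Let $M=m_0\cdots m_{l-1}$. Suppose that the protocol is a token ring at sizes $K$ and $K'$ of opposite parity, both sufficiently large in terms of $l$ and $M$. By Lemma~\ref{lem:normal} we may assume normal form. Write $f(p,o)$ for the value written by an ordinary process. If $|Q|\le3$, Theorem~\ref{thm:memory} gives $K-1\le M$. So $|Q|=4$.

\medskip\noindent\textbf{Setup.} Let $S$ be the directed graph on $Q$, possibly with loops, that has an edge $p\to o$ when an ordinary process holding $o$ is disabled under $p$. Take the $N\ge K-1$ distinct rows of the ring of size $K$. Put $k=K-l$ and $y^j_s=x(l-1+s,j)$ for $0\le s\le k$. By~\eqref{eq:diagram},
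\begin{equation}
\label{eq:tail}
y^j_s=f\bigl(y^j_{s-1},y^{j-1}_s\bigr)\qquad(1\le s\le k).
\end{equation}
By self-disabling, $y^j_0,\dots,y^j_k$ is a walk in $S$. The word $y^j_4\cdots y^j_{k-1}$ is the \emph{core} of row $j$. At most $M_1=4^5M$ distinct rows have the same core.

Call a pair $(b,a)\in Q^2$ \emph{quiet} if the distinguished processes can be given values, with $a$ at $P_{l-1}$, so that all of them are disabled when the predecessor of $P_0$ holds $b$. This notion does not depend on the ring size. We use two facts.
\begin{enumerate}[nosep,label=(Q\arabic*),leftmargin=3em]
\item The pair $(y^j_k,y^{j+1}_0)$ is quiet, as the distinguished values of row $j+1$ show.
\item If $(b,a)$ is quiet, then $S$ has no walk from $a$ to $b$ of length $K-l$ or $K'-l$. Such a walk would complete a deadlock in one of the two rings.
\end{enumerate}
The \emph{period} of a strongly connected component of $S$ that contains a cycle is the greatest common divisor of its cycle lengths.

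\medskip\noindent\textbf{Case 1: some component $Z$ has period at least $3$.} We show that there are at most $16$ cores. This gives $K-1\le N\le16M_1$, which is false for large $K$. There are three possibilities for $Z$.

If $Z$ is a $4$-cycle, each core is determined by its first letter.

Suppose that $Z$ has four vertices and period $3$. Its cyclic classes have the form $\{p\}$, $\{z,z'\}$, $\{q\}$, with edges $p\to z$ and $p\to z'$. The letter $y^j_0$ determines the class of every $y^j_s$. If $s\ge1$ and $y^j_s\in\{z,z'\}$, then $y^j_s=f(p,y^{j-1}_s)$. Here $y^{j-1}_s$ is enabled under $p$, so it is neither $z$ nor $z'$, and its class determines it. Thus $y^{j-1}_0$ and $y^j_0$ determine the core of row $j$.

Finally, suppose that $Z$ is a $3$-cycle, and let $u$ be the fourth letter. Assume that the core of row $j$ contains both $u$ and a letter of $Z$. Then there are edges between $u$ and $Z$, and they all have the same direction. If they lead into $u$, the walk $y^j$ stays at $u$ once it gets there. So $u$ has a loop, $y^j_k=u$, and every letter has a walk of length $k$ to $y^j_k$. If they lead out of $u$, then $u$ has a loop, $y^j_0=u$, and $y^j_0$ has a walk of length $k$ to every letter. Both outcomes contradict (Q1) and (Q2). Hence every core is constant or lies in $Z$, and is determined by its first letter.

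\medskip\noindent\textbf{Case 2: every period is $1$ or $2$.} Each vertex on a cycle now has closed walks of all sufficiently large even lengths. So if a walk from $a$ to $b$ meets a cycle, there are walks from $a$ to $b$ of all sufficiently large lengths of some parity. The threshold is an absolute constant, since there are finitely many graphs on four vertices. As $K$ and $K'$ have opposite parity, (Q2) yields:
\begin{enumerate}[nosep,label=(Q\arabic*),start=3,leftmargin=3em]
\item If $(b,a)$ is quiet, then no walk from $a$ to $b$ in $S$ meets a cycle.
\end{enumerate}
The walk $y^{j+1}_0,\dots,y^{j+1}_4$ has five vertices and so meets a cycle. By (Q1) and (Q3),
\begin{equation}
\label{eq:separation}
\text{no letter of core $j+1$ has a walk in $S$ to a letter of core $j$.}
\end{equation}
This includes walks of length zero, so consecutive cores have no letter in common.

Call a row \emph{flat} if its core is constant from the third letter on. At most $64M_1$ of the $N$ rows are flat. For large $K$ we have $N\ge(64M_1+1)(2M_1+2)$, so there is a run of $2M_1+2$ consecutive distinct rows, none of them flat. Each core in the run has at least two different letters, and consecutive cores share none. The letter sets of these cores therefore alternate between two complementary pairs $A$ and $B$. By~\eqref{eq:separation}, $S$ has no edge between $A$ and $B$ in either direction.

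\medskip\noindent\textbf{Case 2a: one of $A$ and $B$ is not strongly connected.} Say that $A=\{0,1\}$ and there is no edge $1\to0$. The cores over $A$ in the run have the form $0\cdots01\cdots1$. Let $u,v,u'$ be three consecutive cores of the run, with $u$ and $u'$ over $A$, and index their letters from $1$. Let $n$ be the position of the first $1$ in $u'$. The row is not flat, so $n\ge4$.

By~\eqref{eq:tail}, $f(0,v_s)=0$ for $2\le s<n$, and $f(0,v_n)=1$. The word $v$ has only two letters, so $v_2=\dots=v_{n-1}=\beta$ for some $\beta\ne v_n$. Applying~\eqref{eq:tail} to $v$ gives
\[
f(\beta,u_{n-1})=v_{n-1}=\beta,\qquad f(\beta,u_n)=v_n\ne\beta .
\]
Hence $u_{n-1}\ne u_n$, which forces $u=u'$. So $M_1+1$ distinct rows of the run have the same core, a contradiction.

\medskip\noindent\textbf{Case 2b: both $A$ and $B$ are strongly connected.} Regard $A$ and $B$ as colors. An ordinary process whose color differs from its predecessor's is enabled, and its move adopts the predecessor's color. By (Q3), the two letters of a quiet pair have different colors.

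Start from a configuration in which the color sequence of $P_{l-1},\dots,P_{K-1}$ changes exactly three times. Using ordinary moves, push the rightmost change off the end, and then push the other two to the last two places. The color sequence is now $c\cdots c\,\bar c\,c$, beginning with at least two copies of $c$. Next let $P_0,\dots,P_{l-1}$ move in this order, each if it is enabled. All of them are then disabled, so $P_{l-1}$ has color $\bar c$, and there are three changes again. Repeating this gives an execution in which at least three processes are enabled infinitely often. This livelock is the final contradiction.
\end{proof}

\subsection{Five States Serve All Sizes}

With a third letter in $B$, the boundary in Case~2a can move. The following protocol on $\{0,\dots,4\}$ uses this. Its design is due to Klinkhamer and Ebnenasir~\cite{ke-shadow}. We restate their rules from memory, and the proof refers only to the rules given here.
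\[
\begin{aligned}
T_0={}&\{(0,0,1),\,(1,0,2),\,(1,1,2)\}\ \cup\ \{(p,o,0):p,o\ge2\},\\
T_o={}&\{(0,2,0),\,(0,3,0),\,(0,4,1),\,(2,0,2),\,(2,1,3)\}\\
&\cup\ \{(1,o,1):o\ne1\}\ \cup\ \{(p,o,4):p\ge3,\ o\le1\}.
\end{aligned}
\]

\begin{theorem}[Five states]
\label{thm:fivestate}
For every $K\ge2$, this $(1,1)$-asymmetric protocol is a token ring under the distributed daemon, and it stabilizes in fewer than $8K^2$ moves.
\end{theorem}

\begin{proof}
Both programs are self-disabling. Suppose that all ordinary processes are disabled. If the leader holds $0$, $1$, or a value at least $2$, then $P_{K-1}$ holds a value in $\{0,1\}$, $\{1\}$, or $\{2,3,4\}$, respectively. In each case the leader is enabled, so there is no deadlock.

Fix an infinite execution, with stamps and rows as in Section~\ref{sec:stamps}. Call $1,3,4$ \emph{marked} and $0,2$ \emph{unmarked}. Call $j\ge1$ a \emph{reset} if $x(0,j)=1$, which happens exactly when move $j$ of the leader reads $0$. Call a complete row $z\ge0$ \emph{blank} if it ends in $0$. An ordinary process writes $0$ only when it reads $0$, so a blank row consists of zeros. Under an unmarked predecessor, the only ordinary moves are
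\begin{equation}
\label{eq:decay}
4\to1,\qquad 1\to3,\qquad 3\to0,\qquad 0\to2,\qquad 2\to0 .
\end{equation}

\textbf{Expiry.} Suppose that $J=[h,h+3K-1]$ contains no reset, where $h\ge1$. Put $y_k=\sigma(h+K+k)$ for $0\le k<2K$. We claim that $x(i,j)$ is unmarked whenever it exists with $j\in J$ and $j\ge y_{2i}$. This holds for $i=0$. For $i\ge1$, process $P_i$ makes at least three moves with stamps in $[y_{2i-2},y_{2i}]$, so the claim follows by induction from~\eqref{eq:decay}. Moves $h+3K-2$ and $h+3K-1$ of the leader thus read unmarked values. These values differ, so one of them is $0$ and gives a reset in $J$, a contradiction.

\textbf{Delay.} Let $0\le z<y<z'$ be complete rows, with $z$ and $z'$ blank and $y$ ending in a marked value. Define $b_i$ and $c_i$ as in Lemma~\ref{lem:delay}, and argue downward from $i=K-1$. For $i\ge1$, the move of $P_i$ at stamp $b_i$ replaces an unmarked value by a marked one, so by~\eqref{eq:decay} it reads a marked value. The move at stamp $c_i$ must be $(0,3,0)$. The value $3$ was written by the move $(2,1,3)$, at a stamp $c$ with $b_i<c<c_i$. Since $x(i-1,c)=2$ is unmarked, $b_{i-1}$ and $c_{i-1}$ exist and $c_{i-1}\le c<c_i$. Hence $z'\ge c_{K-1}\ge c_0+K-1>z+K$.

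\textbf{Flushing.} Take a reset $r\in[K,4K-1]$ and the next reset $r'\le7K-1$. The rows $z=\sigma(r)$ and $z'=\sigma(r')$ are blank. A leader holding $1$ moves only when it reads $1$. So $\sigma(r+1)$ lies strictly between $z$ and $z'$ and ends in a marked value, which gives $z'>z+K\ge r$. Thus $[z',r'-1]$ contains no reset, and by~\eqref{eq:decay} all values with stamps in this interval are unmarked. Move $r'+1$ of the leader reads $1$, so $\sigma(r'+1)=r'$. Parts (c) and (d) of Lemma~\ref{lem:stamps} finish the proof.
\end{proof}

\begin{corollary}
\label{cor:five}
For every $l\ge1$ and under either daemon, five is the least number of states of the ordinary processes in an $(l,1)$-asymmetric protocol that is a token ring at all sufficiently large sizes.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:parity} and~\ref{thm:fivestate}. A $(1,1)$-asymmetric protocol is also $(l,1)$-asymmetric.
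\end{proof}

\section{Related Work}
\label{sec:related}

\paragraph{Token rings with few states.} Dijkstra~\cite{dijkstra} posed the problem, and Hoepman~\cite{hoepman} showed that his unidirectional protocol needs only $K-1$ states under the central daemon. Gouda and Haddix~\cite{gouda-haddix} obtained a constant. The idea of keeping a slow timer in the ring itself is present in their protocol and in that of Klinkhamer and Ebnenasir~\cite{ke-shadow}. The new ingredient of Section~\ref{sec:twobit} is the checkerboard~\eqref{eq:checker}. It lets the bit that carries the token also regulate the speed of the timer.

\paragraph{Relationship to the five-state conjecture.} The evidence in~\cite{ke-shadow} comes from model checking and complete backtracking search on small rings. Such a search can exclude a pair of four-state programs that must serve several given sizes at once. It does not cover protocols meant only for large rings, or distinguished processes with arbitrarily large domains, as Theorem~\ref{thm:parity} does. A search that requires one leader program for both parities also misses the protocol of Theorem~\ref{thm:twobit}. We do not claim the five-state protocol, although we know of no earlier proof of its correctness for all $K$.

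\paragraph{Livelock analysis.} Farahat and Ebnenasir~\cite{farahat-ebnenasir} studied how enabled processes propagate in self-disabling rings. Klinkhamer and Ebnenasir~\cite{ke-livelock} characterized livelocks by periodic tilings and proved that their detection is undecidable. Farahat~\cite{farahat} developed the product-graph test and the asymmetry model from which this paper starts. Our diagram~\eqref{eq:diagram} is such a tiling. Lemma~\ref{lem:circulation} records, in addition, the number of tokens as the shift with which the tiling closes around the ring.

\paragraph{Flushing and label sequences.} Waiting for a fresh label to return is the principle of Varghese's counter flushing~\cite{varghese}, which our resets follow. For data links, Gouda and Multari~\cite{gouda-multari} showed the limits of finite-state stabilization over unbounded channels, and Afek and Brown~\cite{afek-brown} used aperiodic sequences over a small set of labels. Lemma~\ref{lem:circulation} is a bounded-capacity version of the same obstruction from periodicity.

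\paragraph{Other models.} Randomization changes the problem. Herman's protocol~\cite{herman} uses one bit per process on synchronous rings of odd size. Burns and Pachl~\cite{burns-pachl} dispense with the leader on rings of prime size, with a number of states that grows with the ring.

\section{Conclusion}
\label{sec:conclusion}

Table~\ref{tab:summary} summarizes the state complexity of token circulation on unidirectional rings in Dijkstra's model. Each entry holds under both daemons, and each is attained by a deterministic protocol that stabilizes in $O(K^2)$ moves.

\begin{table}[ht]
\centering
\caption{Minimum number of states per process.}
\label{tab:summary}
\smallskip
\begin{tabular}{lcc}
\toprule
\textbf{Programs} & \textbf{States} & \textbf{Theorems}\\
\midrule
Arbitrary, for one given size $K\ge5$ & 4 & \ref{thm:twobit}, \ref{thm:exact}\\
One $(1,1)$-asymmetric protocol for all sizes of one parity & 4 & \ref{thm:twobit}, \ref{thm:exact}\\
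One $(l,1)$-asymmetric protocol for all large sizes & 5 & \ref{thm:parity}, \ref{thm:fivestate}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Future directions.}
\begin{enumerate}[nosep]
\item \textbf{How many processes need the fourth state?} When no process has more than four states, Theorem~\ref{thm:memory} requires $\Omega(\log K)$ of them to have four. Our protocol gives four to all $K$.
\item \textbf{Total memory.} Corollary~\ref{cor:total} places the least number of configurations at $3^KK^{\Theta(1)}$. The exponent of $K$ remains open between $\log_2(4/3)$ and $1$.
\item \textbf{Finer atomicity.} If reading and writing are separate steps, the ring can hold more tokens and needs a longer timer. We do not know the minimum number of states in that model.
\end{enumerate}

\appendix
\section{Detailed Examples}
\label{sec:examples}

\subsection{Transition Tables of the Two-Bit Protocol}

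Encode $(e,t)$ as $e+2t\in\{0,1,2,3\}$. The programs are
\begin{align*}
T_o=\{&(0,0,1),\,(0,2,1),\,(1,1,0),\,(1,3,2),\,(2,0,3),\\
&(2,1,3),\,(2,2,3),\,(3,0,2),\,(3,1,2),\,(3,3,2)\},\\
T_0^{\mathrm{odd}}=\{&(0,0,3),\,(1,1,2),\,(2,0,1),\,(2,2,1),\,(3,1,0),\,(3,3,0)\},\\
T_0^{\mathrm{even}}=\{&(0,1,2),\,(1,0,3),\,(2,1,0),\,(2,3,0),\,(3,0,1),\,(3,2,1)\}.
\end{align*}

\subsection{The Legitimate Cycles for $K=4$ and $K=5$}

Each arrow is one trip of the token around the ring. Marked values are in bold.
\begin{align*}
K=4:&\quad 0101\to\mathbf{3232}\to01\mathbf{23}\to101\mathbf{2}\to0101,\\
K=5:&\quad 10101\to\mathbf{23232}\to1\mathbf{2323}\to01\mathbf{232}\to101\mathbf{23}\to0101\mathbf{2}\to10101.
\end{align*}
With the wrong leader the protocol fails. For $K=4$ and $T_0^{\mathrm{odd}}$, the configuration $0101$ is a deadlock.

\end{document}
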